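# What risk do the atoms see? Distributional dynamic programming at long horizons

Claude

*Autonomous unpublished manuscript*

**Abstract.** Distributional dynamic programming with 2-Wasserstein projections summarizes the return of a policy by $N$ atoms. These define the Bellman average value-at-risk (BAVaR), which Achab and Neu used to separate safe from risky optimal policies. The BAVaR is known to understate the true risk. We determine what it measures when the effective horizon $H$ is long. For $N\ll\sqrt H$, the atoms form a ladder whose step is the largest one-step range of the temporal-difference error, whatever the variance. For $N\gg\sqrt H$, equally weighted atoms recover the Gaussian fluctuations of the return. In between, they converge to a compactly supported law given by an explicit differential equation. Our main theorem gives the BAVaR risk premium at every grid level, in all three regimes, with a vanishing relative error. We also prove that order $\sqrt H$ atoms control the relative error in every finite Markov decision process, and that no choice of weights lowers this threshold. Finally, we show that the labels "safe" and "risky" can be exactly reversed below it.

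## 1. Introduction

This paper is about the meaning of the risk estimates produced by distributional dynamic programming (DP) in a Markov decision process (MDP). Distributional methods propagate the law of the discounted return (Bellemare et al., 2017). To keep this law finite, they project it after each update onto a distribution with $N$ atoms. The output is the fixed point of a projected operator, and it may differ greatly from the projection of the true law.

Achab and Neu (2021) gave this fixed point a meaning of its own. With two atoms and the 2-Wasserstein projection, they showed that the atoms of a deterministic policy are worst-case and best-case values of a robust MDP, and that they define coherent risk measures. They named them the left and right *Bellman average value-at-risk* (BAVaR), and used them to select safe or risky policies among the optimal ones. They also proved that the BAVaR lies between the mean and the true average value-at-risk (AVaR). Their result does not say where in this interval it lies.

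General error bounds say little about this. Let $H=1/(1-\gamma)$, where $\gamma$ is the discount factor. For rewards in $[0,1]$, the usual contraction argument gives an error of $H^2/(2N)$. See Rowland et al. (2019) and Bellemare et al. (2023) for midpoint quantiles, and Marthe et al. (2023) for the finite-horizon AVaR. Bringas Miranda et al. (2026) showed that midpoint quantiles can really lose a factor $H$ through repeated projection. They avoid this loss by propagating moments instead of atoms. In an irreducible chain, the return fluctuates on the scale $\sqrt H$, so the contraction bound is informative only for $N\gg H^{3/2}$.

We therefore ask: "Which feature of the MDP does the BAVaR measure when the horizon is long?" The answer depends on $\kappa=N/\sqrt H$.

- For small $\kappa$, it measures the largest *range* of a single temporal-difference error.
- For large $\kappa$, it measures the *variance*, as the true AVaR does.
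- For $\kappa$ of order one, it is given by a boundary value problem $v''=-G(v)$ on $[0,\kappa]$. The function $G$ records how much variance is lost by rounding the temporal-difference errors to a lattice.

To our knowledge, this is the first exact description of such a fixed point in a joint limit of horizon and number of atoms.

Section 2 recalls the objects involved. Section 3 gives bounds valid in every MDP, and Section 4 proves the main theorem. Section 5 draws the consequences for safe and risky policies, Section 6 solves an example in closed form, and Section 7 concludes.

**Notations.** We write
$$H=\frac1{1-\gamma},\qquad \varepsilon=H^{-1/2},\qquad \kappa=N\varepsilon .$$
A law $\nu$ on $\mathbb R$ has mean $\bar\nu$ and quantile function $F_\nu^{-1}$. The distance $W_p$ is the $L^p$ distance between quantile functions, and $\delta_z$ is the Dirac mass at $z$. An *unbiased rounding* of a number to a grid is a random choice between its two neighbouring grid points that preserves its expectation.

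## 2. Background

### 2.1 Markov decision process

Let $(\mathcal X,\mathcal A,P,r,\gamma)$ be a finite MDP with rewards $r(x,a,x')$, and let $\pi$ be a stationary policy. The pairs $s=(x,a)$ form a Markov chain $(S_t)$ with kernel $P_\pi(s,s')=P(x'|x,a)\pi(a'|x')$ and rewards $r(s,s')=r(x,a,x')$. We work on any set $\mathcal S$ of pairs that this chain cannot leave, for instance all pairs or one recurrent class. Under $\mathbb E_s$ the chain starts from $s$, and $S'=S_1$.

Let $Q$ be the value function of $\pi$. The *temporal-difference (TD) error*
$$\xi_\gamma(s,s')=r(s,s')+\gamma Q(s')-Q(s)$$
satisfies $\mathbb E_s\xi_\gamma=0$, where $\xi_\gamma$ abbreviates $\xi_\gamma(s,S')$. The return from $s$ is
$$Z=Q(s)+\sum_{t\ge0}\gamma^t\xi_\gamma(S_t,S_{t+1}),\tag{1}$$
and we denote its law by $\mu^s$.

### 2.2 The Bellman average value-at-risk

The left AVaR of $\nu$ at level $\tau$ is $\mathrm{AVaR}_\tau(\nu)=\tau^{-1}\int_0^\tau F_\nu^{-1}$. We call its distance to the mean the *risk premium*.

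**Definition 1 (Premium curve).** For $\tau\in[0,1]$, let
$$L_\nu(\tau)=\int_0^\tau(\bar\nu-F_\nu^{-1})=\tau\,\big(\bar\nu-\mathrm{AVaR}_\tau(\nu)\big).$$

We use the following classical facts. The curve $L_\nu$ is concave and vanishes at $0$ and $1$. For $Y\sim\nu$,
$$L_\nu(\tau)=\max\big\{\mathbb E[\chi(\bar\nu-Y)]:\ 0\le\chi\le1,\ \mathbb E\chi=\tau\big\},\tag{2}$$
so that $\max_\tau L_\nu(\tau)=\frac12\mathbb E|Y-\bar\nu|$. For two laws with the same mean, $L_\nu\le L_{\nu'}$ holds if and only if $\nu$ is below $\nu'$ in the convex order. The curve also determines the right AVaR, which we therefore do not treat separately.

Fix $N\ge2$ positive weights $\alpha_j$ summing to one, and let $\tau_i=\alpha_1+\dots+\alpha_i$. The $W_2$-projection of $\nu$ puts mass $\alpha_j$ at the average of $F_\nu^{-1}$ over $[\tau_{j-1},\tau_j]$ (Achab, 2020). It preserves the mean and replaces $L_\nu$ by its linear interpolation at the levels $\tau_i$. Being an averaging of quantile functions, it is a non-expansion in $W_\infty$. Its composition with the distributional Bellman operator is thus a $\gamma$-contraction.

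**Definition 2 (BAVaR with $N$ atoms).** Let
$$\hat\mu^s=\sum_j\alpha_j\delta_{Q_j(s)},\qquad Q_1(s)\le\dots\le Q_N(s),$$
be the fixed point of the projected operator. We set $\mathrm{BAVaR}_\tau(s)=\mathrm{AVaR}_\tau(\hat\mu^s)$.

The mean of $\hat\mu^s$ is $Q(s)$. For $N=2$ and $\tau=\alpha_1$, this is the left BAVaR of Achab and Neu. We write $L(s,\cdot)$ and $\hat L(s,\cdot)$ for the premium curves of $\mu^s$ and $\hat\mu^s$.

### 2.3 The risk level as a martingale

The next lemma is known in substance. Part (i) is the AVaR decomposition of Pflug and Pichler (2016). Part (ii) is the interpolated recursion of Chow et al. (2015), whose distributional form is due to Stanko and Macek (2019). The decomposition fails for policy optimization (Hau et al., 2023), but we only use it for a fixed policy. Below, the variable $T$ may depend on $S'$ and on additional randomness.

**Lemma 3 (Level recursion).**

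(i) *True curve:* with $T$ ranging over $[0,1]$-valued variables of mean $\tau$,
$$L(s,\tau)=\max_T\ \mathbb E_s\big[-(T-\tau)\xi_\gamma+\gamma L(S',T)\big].$$

(ii) *Projected curve:* $\hat L$ satisfies the same equation, with $\tau$ and $T$ restricted to $\{\tau_0,\dots,\tau_N\}$.

(iii) *Comparison:* let $\mathcal B$ be the operator on the right-hand side of (ii). On the grid, $\mathcal B\varphi\le\varphi$ implies $\hat L\le\varphi$, and $\mathcal B\varphi\ge\varphi$ implies $\hat L\ge\varphi$. Moreover, $\hat L\le L$ on $[0,1]$.

*Proof.* (i) Let $(\nu^{s'})$ be laws with means $Q(s')$, and let $Y\sim\nu^{S'}$ given $S'$. The Bellman target $r+\gamma Y$ has mean $Q(s)$, and
$$Q(s)-r-\gamma Y=-\xi_\gamma+\gamma(Q(S')-Y).$$
Apply (2), maximizing first over $\chi$ with $T=\mathbb E[\chi|S']$ fixed. The premium curve of the target at $\tau$ is then $\max_T\mathbb E_s[-T\xi_\gamma+\gamma L_{\nu^{S'}}(T)]$. By concavity, additional randomness in $T$ does not increase this maximum. Take $\nu=\mu$ and use $\mathbb E_s\xi_\gamma=0$.

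(ii) Take $\nu=\hat\mu$. The projection preserves the curve at the grid levels. Since $\hat L(s',\cdot)$ is affine between them, an unbiased rounding of $T$ leaves the objective unchanged.

(iii) The operator $\mathcal B$ is a monotone $\gamma$-contraction in sup norm, so both implications follow by iteration. By (i), $\mathcal BL\le L$. Hence $\hat L\le L$ on the grid, and everywhere by concavity of $L$. ∎

For equal weights $\alpha_j=1/N$, it is convenient to use
$$u_i(s)=N\hat L(s,i/N)=i\,\big(Q(s)-\mathrm{BAVaR}_{i/N}(s)\big).$$
In these units, $u$ is the fixed point of
$$(\mathcal B\varphi)_i(s)=\max_K\ \mathbb E_s\big[-K\xi_\gamma+\gamma\varphi_{i+K}(S')\big],\tag{3}$$
where $K$ is integer-valued, $\mathbb EK=0$ and $0\le i+K\le N$.

Thus an adversary steers a martingale on a grid, and is paid for moving it against the TD errors. Similar problems arise in repeated games with incomplete information. Without a grid, the maximal variation of a bounded martingale grows like the square root of the horizon, with a Gaussian profile (Mertens and Zamir, 1977). In market games with discrete bids, the value instead stays bounded (Marino and De Meyer, 2005; Domansky, 2007). The two extreme regimes below are analogues of these phenomena. Our main theorem describes the transition between them.

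## 3. The risk seen by $N$ atoms

### 3.1 Few atoms form a ladder

Define the *largest one-step range*
$$\Delta_\gamma=\max_{s\in\mathcal S}\Big(\max_{s'}\xi_\gamma(s,s')-\min_{s'}\xi_\gamma(s,s')\Big),$$
where $s'$ ranges over the successors of $s$ with positive probability. Let $\bar\jmath=\sum_j j\alpha_j$, and let $p_{\min}$ be the smallest positive entry of $P_\pi$.

**Theorem 4 (Ladder).** Let the weights and the discount factor be arbitrary.

(i) *Ceiling:* in the convex order, $\hat\mu^s$ is below $\sum_j\alpha_j\delta_{Q(s)+(j-\bar\jmath)\Delta_\gamma}$. In particular,
$$Q_N(s)-Q_1(s)\le(N-1)\Delta_\gamma .$$

(ii) *Saturation:* if the chain is irreducible on $\mathcal S$, then for all $s$ and $j$,
$$\big|Q_j(s)-Q(s)-(j-\bar\jmath)\Delta_\gamma\big|\le C(1-\gamma)\Delta_\gamma,$$
where $C$ depends only on $P_\pi$ and the weights.

*Proof.* At level $\tau_i$, the premium curve of the ladder in (i) equals $\Delta_\gamma e_i$, where $e_i=\sum_{j\le i}\alpha_j(\bar\jmath-j)\ge0$.

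(i) Ceiling. Treating $j>i$ and $j<i$ separately gives
$$e_j\le e_i+(\bar\jmath-i-\tfrac12)(\tau_j-\tau_i)-\tfrac12|\tau_j-\tau_i|.$$
Let $J$ be a random index with $\mathbb E\tau_J=\tau_i$. Subtracting from $\xi_\gamma(s,\cdot)$ the midpoint of its range, we get
$$\mathbb E_s[-(\tau_J-\tau_i)\xi_\gamma]\le\tfrac12\Delta_\gamma\,\mathbb E|\tau_J-\tau_i|\le\Delta_\gamma(e_i-\mathbb Ee_J).$$
Hence $\mathcal B(\Delta_\gamma e)\le\Delta_\gamma e$, and Lemma 3(iii) gives the convex order. In particular, the atoms lie between the two ends of the ladder.

(ii) Saturation. By (i), we may assume $\Delta_\gamma>0$. Let $s_*$ attain the largest range, and let $s_-$ and $s_+$ be its successors with smallest and largest TD error. Set $q=p_{\min}\min_j\alpha_j$.

Consider the following strategy for the level index $I_t$. From $(s_*,i)$ with $0<i<N$, choose the next index $J$ so that
$$\mathbb P(S'=s_-,\,J=i+1)=q/\alpha_{i+1},\qquad \mathbb P(S'=s_+,\,J=i-1)=q/\alpha_i,$$
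and $J=i$ otherwise. From every other position, keep $J=i$.

At $(s_*,i)$ we have $\mathbb E\tau_J=\tau_i$, the expected payoff is $q\Delta_\gamma$, and $e_i-\mathbb Ee_J=q$. So the expected payoff equals $\Delta_\gamma(e_i-\mathbb Ee_J)$ at every position. Iterating Lemma 3(ii),
$$\hat L(s,\tau_i)\ge\Delta_\gamma\sum_{t\ge0}\gamma^t\,\mathbb E[e_{I_t}-e_{I_{t+1}}]\ge\Delta_\gamma\Big(e_i-(1-\gamma)\sum_{t\ge1}\mathbb Ee_{I_t}\Big).$$

By irreducibility, the finite chain $(S_t,I_t)$ can reach the absorbing set $\{I\in\{0,N\}\}$ from every position, and $e$ vanishes there. The last sum is therefore finite. It depends only on $P_\pi$, the weights, the initial position and the triple $(s_*,s_-,s_+)$, and the last two have finitely many possible values. Conclude with (i) and the identity $\alpha_j(Q(s)-Q_j(s))=\hat L(s,\tau_j)-\hat L(s,\tau_{j-1})$. ∎

The strategy in (ii) is a slowed-down version of the random walk of posteriors in Domansky (2007). For two atoms, the theorem reads
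$$Q_2(s)-Q_1(s)=\big(1-O(1-\gamma)\big)\Delta_\gamma .$$
The leading term depends neither on the risk level nor on the starting pair. For given TD errors, it does not depend on how rare the extreme transitions are either.

### 3.2 Order $\sqrt H$ atoms always suffice

The next bound needs no assumption on the chain. It is relative to the scale of the true risk,
$$D=\max_{s,\tau}L(s,\tau)=\tfrac12\max_s\mathbb E_s|Z-Q(s)|.$$

**Theorem 5 (Relative error in every MDP).** Take equal weights. Let $n=\min(i,N-i)$ and $\beta=\sqrt{8/H}$. If $\beta n\ge1$, then for all $s$,
$$0\le L(s,i/N)-\hat L(s,i/N)\le\frac{1+\log(2\beta n)}{\beta n}\,D .$$

*Proof.* The first inequality is Lemma 3(iii). For the second, we shrink the optimal continuous martingale, leaving a margin that absorbs the rounding errors.

Let $b=\log(2\beta n)/\beta$, so that $0<b<n$, and let $M=N-2b>0$. Define
$$\varphi_j(s)=M\max_{\tau\in[0,1]}\Big[L(s,\tau)-D\,\frac{\cosh(\beta(j-b-M\tau))}{\cosh(\beta b)}\Big]_+ .$$

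We claim that $\mathcal B\varphi\ge\varphi$. If $\varphi_j(s)=0$, take $K=0$ in (3). Otherwise, let $\tau$ attain the maximum and put $w=j-b-M\tau$. Since $L\le D$, we have $|w|<b$. Let $T$ be optimal for $L(s,\tau)$ in Lemma 3(i). Then
$$Y=j+M(T-\tau)=b+w+MT\in[0,N].$$
Let $J$ be an unbiased rounding of $Y$ to the integers, so that $K=J-j$ is admissible. Given $(S',T)$, the variable $J-Y$ is centered and lies in an interval of length one. Hoeffding's lemma gives
$$\gamma\,\mathbb E\cosh(\beta(J-b-MT))\le\gamma e^{\beta^2/8}\cosh(\beta w)\le\cosh(\beta w),$$
because $\gamma e^{1-\gamma}\le1$. Bounding $\varphi_J(S')$ from below with the level $T$, we obtain
$$(\mathcal B\varphi)_j(s)\ge M\,\mathbb E_s[-(T-\tau)\xi_\gamma+\gamma L(S',T)]-MD\,\frac{\cosh(\beta w)}{\cosh(\beta b)}=\varphi_j(s).$$
This proves the claim, and hence $u\ge\varphi$.

Now let $\tau=i/N$ and $\tau'=(i-b)/M\in(0,1)$. By concavity,
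$$M L(s,\tau')\ge M\min\Big(\frac{\tau'}{\tau},\frac{1-\tau'}{1-\tau}\Big)L(s,\tau)=N\Big(1-\frac bn\Big)L(s,\tau).$$
Also, $\cosh(\beta b)\ge e^{\beta b}/2=\beta n$. Using the level $\tau'$ in $\varphi_i(s)$ gives
$$u_i(s)/N\ge L(s,\tau)-Db/n-D/(\beta n),$$
which is the stated bound. ∎

At a fixed level, the error is $O(D\log\kappa/\kappa)$ for large $\kappa$. Up to the logarithm, this is $H^{3/2}/N$ for rewards in $[0,1]$, and $H/N$ for a fixed irreducible chain. Both improve on the $H^2/N$ of the contraction argument.

## 4. The long-horizon limit

We now fix the chain and its rewards, and let $\gamma$ and $N$ vary together. Weights are equal unless stated otherwise.

Suppose the chain is irreducible, with stationary law $\rho$. The Laurent expansion of the value function reads $Q=H\bar r+h+O(1-\gamma)$, where $\bar r$ is the average reward and $h$ is the bias (Puterman, 1994, Section 8.2). Consequently,
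$$\xi_\gamma=\xi+O(\varepsilon^2),\qquad \xi(s,s')=r(s,s')-\bar r+h(s')-h(s).$$
Let $\Delta=\lim_{\gamma\to1}\Delta_\gamma$ be the largest one-step range of $\xi$. Let $\sigma^2=\sum_s\rho(s)\mathbb E_s\xi^2$ be the asymptotic variance.

**Assumption 6 (Recurrent risk).** The chain is irreducible on $\mathcal S$, and $\sigma>0$.

This assumption holds throughout the section. Constants, including those in $O(\cdot)$, depend only on $P_\pi$ and $r$.

### 4.1 The effective equation

The following heuristic motivates the definitions; the proofs do not rely on it. The second difference of $u_i$ is minus the local spacing $g$ of the atoms. A centered jump $K$ in (3) therefore earns $-K\xi$ and costs about $gK^2/2$. In the long run, the best net gain must balance the loss $(1-\gamma)u_i$ due to discounting.

**Definition 7 (Lattice gain).** For $g>0$, let
$$\psi_s(g)=\sup_K\mathbb E_s\Big[-K\xi-\frac g2K^2\Big],\qquad \Psi(g)=\sum_s\rho(s)\psi_s(g),$$
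where $K$ ranges over centered, square-integrable, integer-valued variables.

Completing the square gives
$$2g\,\Psi(g)=\sigma^2-\sum_s\rho(s)\,d_s(g)^2,\tag{4}$$
where $d_s(g)$ is the $W_2$-distance from the law of $\xi(s,S')$ to the set of centered laws on $g\mathbb Z$. Unbiased rounding shows that $d_s(g)\le g/2$.

**Lemma 8 (Properties of $\Psi$).**

(i) *Duality:* for each $s$ and $g$, there is a number $c$ between the extreme values of $\xi(s,S')$ such that
$$\psi_s(g)=\mathbb E_s\max_{k\in\mathbb Z}\Big[k(c-\xi)-\frac g2k^2\Big].$$
The supremum in Definition 7 is attained by some $K$ with $|K|\le\Delta/g+1/2$.

(ii) *Inverse:* $\Psi$ is a decreasing bijection from $(0,\Delta]$ onto $[0,\infty)$. Its inverse $G$ satisfies
$$0\le\sigma^2-2yG(y)\le G(y)^2/4 .\tag{5}$$

(iii) *Regularity:* the functions $G$, $1/G$ and $\psi_s\circ G$ are Lipschitz on $[0,\infty)$.

*Proof.* (i) Duality. For every $c$, the right-hand side bounds $\psi_s(g)$ from above. It is convex in $c$. Its subgradients are the numbers $\mathbb EK$, where $K$ is a possibly randomized nearest integer to $(c-\xi)/g$. They are nonpositive at $c=\min\xi$ and nonnegative at $c=\max\xi$. Hence, for some $c$ in between, one such $K$ is centered. It attains the upper bound and satisfies $|K|\le\Delta/g+1/2$.

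(ii) Inverse. Each $\psi_s$ is nonnegative, convex and nonincreasing. For $g\ge\Delta$, it vanishes: subtract from $\xi$ the midpoint of its range and use $|K|\le K^2$.

For $g<\Delta$, take a pair $s_*$ with range $\Delta$. Let $K=1$ on an event of probability $p_{\min}$ where $\xi$ is minimal, $K=-1$ on an event of probability $p_{\min}$ where it is maximal, and $K=0$ elsewhere. This gives $\Psi(g)\ge c_0(\Delta-g)$, with $c_0=\rho(s_*)p_{\min}$. By convexity, all slopes of $\Psi$ on $(0,\Delta]$ are at most $-c_0$. Finally, (4) gives
$$\frac{\sigma^2}{2g}-\frac g8\le\Psi(g)\le\frac{\sigma^2}{2g},$$
which yields both $\Psi(0+)=\infty$ and (5).

(iii) Regularity. The slope bound shows that $G$ is Lipschitz. For $g\le\sigma$, convexity gives
$$-g^2\Psi'(g)\ge g\big(\Psi(g)-\Psi(2g)\big)\ge\frac{\sigma^2}4-\frac{g^2}8\ge\frac{\sigma^2}8$$
wherever the derivative exists. For $\sigma\le g<\Delta$, we have $-g^2\Psi'(g)\ge c_0\sigma^2$. Thus the slope of $t\mapsto\Psi(1/t)$ is bounded below by a positive constant on $[1/\Delta,\infty)$, and its inverse $1/G$ is Lipschitz.

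The functions $\psi_s\circ G$ are nondecreasing, and their $\rho$-average is the identity. Each is therefore $1/\rho(s)$-Lipschitz. ∎

Let $A(y)=\int_0^yG$.

**Lemma 9 (Profile).** For each $\kappa>0$, the problem
$$v''=-G(v)\ \text{ on }[0,\kappa],\qquad v(0)=v(\kappa)=0,\tag{6}$$
has a unique nonnegative solution $v=v_\kappa$. The function $\tau\mapsto v_\kappa(\kappa\tau)$ depends continuously on $\kappa$ in $C^1[0,1]$. The maximum of $v$ is $m=v(\kappa/2)$, and
$$\tfrac12G(m)\,t(\kappa-t)\le v(t)\le\tfrac12\Delta\,t(\kappa-t),\tag{7}$$
$$v'(t)^2=2\big(A(m)-A(v(t))\big)\le C\log(1+\kappa^2).\tag{8}$$

*Proof.* Extend $G$ by the constant $\Delta$ to negative arguments. Solve the equation from height $m>0$ with zero initial slope. The solution is even, and $G(m)\le-v''\le\Delta$. It therefore reaches zero, with nonzero slope, at a time
$$t_m\in\big[\sqrt{2m/\Delta},\ \sqrt{2m/G(m)}\big],$$
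which depends continuously on $m$.

The difference of the solutions from $m'>m$ has zero initial slope, and is convex while it is positive. It thus stays at least $m'-m$, so $t_m$ is strictly increasing. Hence $m\mapsto2t_m$ is a homeomorphism of $(0,\infty)$. Any solution of (6) is strictly concave, so it is a translate of one of these solutions. This gives existence, uniqueness and continuity.

The bounds on $v''$ give (7), and in particular $m\le\Delta\kappa^2/8$. Multiplying (6) by $v'$ gives the identity in (8). The inequality in (8) follows from $G(y)\le\min(\Delta,\sigma^2/(2y))$. ∎

### 4.2 A uniform formula for the BAVaR

**Theorem 10 (Long-horizon BAVaR).** There are constants $C,\eta_0>0$ with the following property. Let $\gamma$ and $N\ge2$ satisfy
$$\eta:=\sqrt{\frac{\log(1+N^2/H)}{H}}\le\eta_0 .$$
Then, for all $s\in\mathcal S$ and $0<i<N$,
$$\left|\frac{Q(s)-\mathrm{BAVaR}_{i/N}(s)}{(H/i)\;v_\kappa\big(i/\sqrt H\big)}-1\right|\le C\eta .$$

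Note that $\eta\to0$ whenever $H\to\infty$ and $\log N=o(H)$. The theorem covers every such number of atoms and every grid level, including the extreme ones.

*Proof.* We construct a subsolution and a supersolution of (3). The dependence on $s$ is handled by a corrector, as in the perturbed test function method of Evans (1989). Since $\kappa\ge2\varepsilon$, we have $\varepsilon^2\le\eta$. We take $\eta_0$ small, so that in particular $\gamma\ge1/2$.

*Step 1: slow variation.* For real $t\in[0,N]$, set
$$y(t)=v_\kappa(\varepsilon t),\qquad U(t)=Hy(t),\qquad g(t)=G(y(t)).$$
Then $U''=-g$ and $\gamma U=U-y$. By (8) and Lemma 8(iii),
$$y\text{ and }1/g\text{ are }O(\eta)\text{-Lipschitz on }[0,N].\tag{9}$$
We also have $1/g\le1/\Delta+O(y)$. It follows that, for every integer $k$,
$$|k|=O(gk^2+y).\tag{10}$$
Indeed, if $y\le1$, then $g$ is bounded below and $|k|\le k^2$. If $y>1$, then $|k|\le gk^2+1/g=gk^2+O(y)$.

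*Step 2: the corrector.* For $z\ge0$, the function $s\mapsto\psi_s(G(z))-z$ has zero $\rho$-mean. By irreducibility, the Poisson equation
$$w(s,z)-\mathbb E_s\,w(S',z)=\psi_s(G(z))-z\tag{11}$$
has a unique solution with zero $\rho$-mean, which is linear in the right-hand side. By Lemma 8, $w$ is Lipschitz in $z$ and $w(s,0)=0$.

For $\lambda\in[1/2,2]$, define
$$\varphi_i(s)=\lambda U(i)+w(s,y(i)).$$
At $i\in\{0,N\}$, both $\varphi$ and $\mathcal B\varphi$ vanish, since only $K=0$ is admissible.

Fix $s$ and $0<i<N$. Write $y=y(i)$ and $g=g(i)$, and take $c$ from Lemma 8(i). For integers $k$ with $0\le i+k\le N$, let
$$f(k,s')=k\big(c-\xi_\gamma(s,s')\big)-\gamma\lambda\Lambda(k)+\gamma w(s',y(i+k))-w(s',y),$$
where $\Lambda(k)=U(i)+kU'(i)-U(i+k)$. Since admissible jumps are centered, (11) and $\gamma U=U-y$ give the exact identity
$$(\mathcal B\varphi-\varphi)_i(s)=\max_K\mathbb E_sf(K,S')-\psi_s(g)-(\lambda-1)y .\tag{12}$$
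Moreover, by (9), the properties of $w$ and $\xi_\gamma=\xi+O(\eta)$,
$$f(k,s')=k(c-\xi)-\gamma\lambda\Lambda(k)+O\big(\eta(|k|+y)\big).\tag{13}$$

*Step 3: short and long jumps.* Let $k_0=32\Delta/g$. If $|t-i|\le k_0$, then (9) gives $|g/g(t)-1|=O(\eta gk_0)=O(\eta)$. By Taylor's formula,
$$\Lambda(k)=(1+O(\eta))\,gk^2/2$$
for all real $k$ with $|k|\le k_0$ and $i+k\in[0,N]$. Combining this with (10) and (13), there is a constant $C_1$, independent of $\lambda$, such that
$$\Big|f(k,s')-k(c-\xi)+\frac{\lambda g}2k^2\Big|\le C_1\eta\,(gk^2+y)\qquad\text{for }|k|\le k_0 .\tag{14}$$

Now let $|k|>k_0$. The function $\Lambda$ is convex and vanishes at $0$, so
$$\Lambda(k)\ge\frac{|k|}{k_0}\,\Lambda(k_0\operatorname{sign}k)\ge\frac{|k|}{k_0}\cdot\frac{gk_0^2}4=8\Delta|k| .$$
We have $\gamma\lambda\ge1/4$ and $|c-\xi|\le\Delta$. Hence (13) gives, for small $\eta_0$ and after enlarging $C_1$,
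$$f(k,s')\le C_1\eta\,y\qquad\text{for }|k|>k_0 .\tag{15}$$

*Step 4: supersolution.* Take $\lambda=1+2C_1\eta$. By (14) and (15), every allowed $k$ satisfies
$$f(k,s')\le\max_{l\in\mathbb Z}\Big[l(c-\xi)-\frac g2l^2\Big]+C_1\eta y ,$$
where we used that the maximum is nonnegative. By Lemma 8(i) and (12),
$$(\mathcal B\varphi-\varphi)_i(s)\le-C_1\eta y\le0 .$$

*Step 5: subsolution.* Take $\lambda=1-2C_1\eta$, and let $K$ be the maximizer from Lemma 8(i). Since $g\le\Delta$, it satisfies $|K|\le k_0$.

We check that this jump stays on the grid. Let $n=\min(i,N-i)\ge1$. As $g(0)=g(N)=\Delta$, (9) gives
$$|K|\le\frac\Delta g+\frac12\le\frac32+O(\eta n)<n+1$$
for small $\eta_0$. Since $K$ is an integer, $|K|\le n$, so $K$ is admissible.

By (14), $\mathbb E_sf(K,S')\ge\psi_s(g)-C_1\eta y$. Then (12) gives
$$(\mathcal B\varphi-\varphi)_i(s)\ge C_1\eta y\ge0 .$$

*Step 6: conclusion.* By Lemma 3(iii),
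$$|u_i(s)-U(i)|\le2C_1\eta\,U(i)+|w(s,y(i))| .$$
The last term is $O(y(i))=O(\varepsilon^2U(i))=O(\eta U(i))$. Dividing by $U(i)=Hv_\kappa(\varepsilon i)$ finishes the proof. ∎

### 4.3 Three regimes

We first recall the behaviour of the true return. By (1), $\varepsilon(Z-Q(s))$ is a sum of martingale differences of size $O(\varepsilon)$, and its second moment is bounded. The conditional variances add up to $\varepsilon^2\sum_t\gamma^{2t}\mathbb E_{S_t}\xi_\gamma^2$, which tends almost surely to $\sigma^2/2$ by the ergodic theorem and Abel summation.

The martingale central limit theorem states that vanishing increments and convergence of this sum to a constant imply a Gaussian limit (Hall and Heyde, 1980, Corollary 3.1). With the moment bound, we get
$$\mathrm{Law}\Big(\frac{Z-Q(s)}{\sqrt H}\Big)\longrightarrow\mathcal N(0,\sigma^2/2)\quad\text{in }W_1 .\tag{16}$$
Let $\tilde\mu^s=\sum_j\alpha_j\delta_{(Q_j(s)-Q(s))/\sqrt H}$ be the fixed point on the same scale.

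**Corollary 11 (Phase transition).**

(i) *Ladder:* for all sufficiently small $\kappa$, uniformly in $0<i<N$,
$$Q(s)-\mathrm{BAVaR}_{i/N}(s)=\big(1+O(\kappa^2)\big)\,\frac{N-i}2\,\Delta .$$

(ii) *Crossover:* if $\gamma\to1$ and $N/\sqrt H\to\kappa_*\in(0,\infty)$, then $\tilde\mu^s$ converges in $W_\infty$ to the law with quantile function $\tau\mapsto-v_{\kappa_*}'(\kappa_*\tau)$. With $m=\max v_{\kappa_*}$, this law has density
$$z\longmapsto\frac{1}{\kappa_*\,G\big(A^{-1}(A(m)-z^2/2)\big)}\qquad\text{on }|z|\le\sqrt{2A(m)} .$$

(iii) *Gaussian:* if $\gamma\to1$ and $N/\sqrt H\to\infty$, then $W_1(\hat\mu^s,\mu^s)=o(\sqrt H)$.

(iv) *Necessity:* let the weights be arbitrary, possibly depending on $\gamma$. If $W_1(\hat\mu^s,\mu^s)=o(\sqrt H)$ as $\gamma\to1$, then $N/\sqrt H\to\infty$.

*Proof.* (i) Ladder. We have $\eta\le\varepsilon\kappa\le\kappa^2/2$ and $G(m)=\Delta-O(\kappa^2)$. Insert (7) into Theorem 10.

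(ii) Crossover. By Theorem 10, the premium curve of $\tilde\mu^s$ at $i/N$ is $(1+O(\eta))\,v_\kappa(\kappa i/N)/\kappa$. These concave curves converge to $v_{\kappa_*}(\kappa_*\tau)/\kappa_*$, which is $C^1$. Their slopes therefore converge on $(0,1)$. The cases $i=1$ and $i=N-1$ give convergence of the slopes at the two endpoints.

Monotone functions that converge pointwise on $[0,1]$ to a continuous function converge uniformly. This is convergence in $W_\infty$. For the density, put $z=-v'(\kappa_*\tau)$, so that $dz/d\tau=\kappa_*G(v)$, and express $v$ through (8).

(iii) Gaussian. By (1), $D=O(\sqrt H)$. Theorem 5 and (16) show that the premium curve of $\tilde\mu^s$ converges on $(0,1)$ to that of $\mathcal N(0,\sigma^2/2)$. By concavity, the quantile functions converge pointwise. They are bounded in $L^2$, because $\hat\mu^s$ is below $\mu^s$ in the convex order. Hence they converge in $L^1$, and (16) concludes.

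(iv) Necessity. By Theorem 4(i), $\tilde\mu^s$ is supported in $[-\kappa\Delta_\gamma,\kappa\Delta_\gamma]$. It cannot converge to a nondegenerate Gaussian along a sequence on which $\kappa$ is bounded. ∎

The crossover law is symmetric even when the TD errors are skewed, and its density jumps to zero at the edges of its support. By (16), the limiting fraction of the true risk premium that the BAVaR captures at level $1/2$ is
$$\mathcal R(\kappa)=\lim_{\gamma\to1,\ N/\sqrt H\to\kappa}\ \frac{\hat L(s,1/2)}{L(s,1/2)}=\frac{2\sqrt\pi\;v_\kappa(\kappa/2)}{\sigma\kappa}.$$
In Appendix A we show that $1-\mathcal R(\kappa)$ has exact order $\kappa^{-1}(\log\kappa)^{-3/2}$. So the rate of Theorem 5 is attained, up to logarithmic factors, by every chain satisfying Assumption 6.

## 5. Safe and risky policies at long horizons

An MDP is *balanced* if every policy has the optimal value function $V^*$. Take two atoms with weights $(\alpha,1-\alpha)$. In a balanced MDP, Achab and Neu (2021, Section 5) call a policy *safest* if it maximizes $Q_1$ everywhere, and *riskiest* if it minimizes $Q_1$ everywhere. They show that the extremal values $Q_1^{\rm safe}$ and $Q_1^{\rm risky}$ are fixed points of Bellman-type operators. They also show that the safest policies are exactly those supported, in each state, on $\arg\max_aQ_1^{\rm safe}(x,a)$. The riskiest are exactly those supported on $\arg\min_aQ_1^{\rm risky}(x,a)$.

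Let $\mathrm{rg}(x,a)$ be the range of $r(x,a,x')+\gamma V^*(x')$ over the support of $P(\cdot|x,a)$. For a deterministic policy $\pi$, write $V_j^\pi(x)=Q_j(x,\pi(x))$.

**Corollary 12 (What "safe" means).** Consider a balanced MDP in which every deterministic policy induces an irreducible chain on $\mathcal X$. Let $\pi$ be a deterministic safest policy. Then, in every state $x_0$,
$$V_2^\pi(x_0)-V_1^\pi(x_0)=\big(1-O(1-\gamma)\big)\max_x\min_a\mathrm{rg}(x,a).$$
For a deterministic riskiest policy, the same holds with $\max_a$ in place of $\min_a$. The constants depend only on $P$ and $\alpha$.

*Proof.* Apply Theorem 4 to $\mathcal S=\{(x,\pi(x))\}$. For each of the finitely many deterministic policies,
$$V_2^\pi(x_0)-V_1^\pi(x_0)=\big(1-O(1-\gamma)\big)\max_x\mathrm{rg}(x,\pi(x)).$$
Since $\alpha V_1^\pi+(1-\alpha)V_2^\pi=V^*$, a safest policy minimizes the left-hand side and a riskiest policy maximizes it. The actions on the right can be chosen state by state. ∎

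To leading order, safe control minimizes the largest one-step range. It does not account for the accumulation of small fluctuations, which drives the true AVaR.

**Example 13 (Reversed labels).** Fix $0<p\le1/9$. There are two states, and both offer the following actions.

| Action | To $x_1$: probability, reward | To $x_2$: probability, reward |
|---|---|---|
| $a_1$ | $1/2,\ \ -1$ | $1/2,\ \ +1$ |
| $a_2$ | $p,\ \ -3(1-p)$ | $1-p,\ \ 3p$ |

All mean rewards vanish. Hence the MDP is balanced for every $\gamma$, and $\xi_\gamma=r$.

Let $\pi_k$ always play $a_k$. The policy $\pi_1$ has $\Delta=2$ and $\sigma=1$. The other three deterministic policies have $\Delta=3$ and $\sigma<1$. The smallest value, $\sigma=3\sqrt{p(1-p)}$, belongs to $\pi_2$.

Fix $\alpha$ and take $\gamma$ close to one. By Theorem 4, $\pi_1$ is the only deterministic safest policy, hence the only safest policy. The two states have identical actions, so they have the same riskiest actions. Since $\pi_1$ is not riskiest, $\pi_2$ is the only riskiest policy.

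By (16), however, true risk premia are asymptotically proportional to $\sigma$. Among deterministic policies, *the safest has the worst AVaR and the riskiest has the best*. The ratio of their premia tends to $1/(3\sqrt{p(1-p)})$, which is unbounded as $p\to0$.

Adding atoms does not help until their number reaches order $\sqrt H$. By Corollary 11(i), whenever $N/\sqrt H$ is below a constant depending on $p$, the policy $\pi_1$ has the best BAVaR of the four at every level $i/N\in(0,1)$. By Corollary 11(iii), $\pi_1$ and $\pi_2$ are ranked correctly at each fixed level once $N/\sqrt H\to\infty$.

## 6. A closed-form illustration

Under $\pi_1$, the rewards are independent fair signs. The choice $K=-k\xi$ is centered, so
$$\Psi(g)=\max_{k\ge0}\Big(k-\frac g2k^2\Big),\qquad G(y)=\max_{k\ge1}\frac{2(k-y)}{k^2}.$$
For $y\le2/3$, we have $G(y)=2(1-y)$. As long as $\cosh(\kappa/\sqrt2)\le3$, that is, for $\kappa$ up to about $2.49$, the profile is
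$$v_\kappa(t)=1-\frac{\cosh(\sqrt2\,(t-\kappa/2))}{\cosh(\kappa/\sqrt2)} .$$
The crossover law then has density
$$\frac1{\kappa\sqrt{2z^2+4/\cosh^2(\kappa/\sqrt2)}}\qquad\text{on }|z|\le\sqrt2\tanh(\kappa/\sqrt2),$$
and the captured fraction is
$$\mathcal R(\kappa)=\frac{2\sqrt\pi}{\kappa}\Big(1-\frac1{\cosh(\kappa/\sqrt2)}\Big).$$

| $\kappa=N/\sqrt H$ | 0.2 | 0.5 | 1 | 1.5 | 2 | 2.4 |
|---|---|---|---|---|---|---|
| $\mathcal R(\kappa)$ | 0.176 | 0.421 | 0.733 | 0.902 | 0.959 | 0.953 |

In the limit, $2\sqrt H$ atoms capture about 96% of the risk premium at level $1/2$. The last column shows that the captured fraction need not increase with the number of atoms.

## 7. Conclusion

At long horizons, the BAVaR passes from a one-step range criterion to the true AVaR as the number of atoms crosses $\sqrt H$. The transition is governed by equation (6). Equal weights reach this threshold in every finite MDP, and no other weights lower it.

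Our exact formula is limited to recurrent pairs and equal weights, and its constants depend on the chain. A factor $(\log\kappa)^{5/2}$ separates Theorem 5 from the rate in Appendix A. It would also be interesting to know whether giving smaller weights to the extreme atoms speeds up convergence above the threshold.

## Appendix A. The rate above the threshold

**Proposition 14 (Missed risk).** Under Assumption 6, let $\omega(y)=\sigma^2-2yG(y)$ and $\Gamma=\sigma^{-3}\int_0^\infty\omega$. Then $0<\Gamma<\infty$, and
$$1-\mathcal R(\kappa)\sim\frac{\Gamma}{\kappa\,(\log\kappa)^{3/2}}\qquad\text{as }\kappa\to\infty .$$

*Proof.* By (5), $0\le\omega(y)\le\min(\sigma^2,\sigma^4/(16y^2))$. Since $\omega$ is continuous and $\omega(0)=\sigma^2$, the constant $\Gamma$ is positive and finite.

Let $m=\max v_\kappa$, which tends to infinity with $\kappa$. For $0<y<m$, set
$$a(y)=\sigma^2\log(m/y),\qquad b(y)=\int_y^m\frac{\omega(t)}t\,dt .$$
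Then $a-b=2(A(m)-A(y))$, so (8) gives $\kappa=2\int_0^m(a-b)^{-1/2}dy$. Also, $2\int_0^ma^{-1/2}dy=2\sqrt\pi\,m/\sigma=\kappa\mathcal R(\kappa)$. Subtracting,
$$\kappa\,(1-\mathcal R(\kappa))=2\int_0^m\frac{b\;dy}{\sqrt a\,\sqrt{a-b}\,\big(\sqrt a+\sqrt{a-b}\big)} .$$

On $[\sqrt m,m)$, we have $b=O(a/y^2)$. The integrand is $O(y^{-2}a^{-1/2})$, and this range contributes $O(m^{-1/2})$.

On $(0,\sqrt m]$, the function $a-b$ is decreasing, so $a\ge a-b\ge\frac13\sigma^2\log m$ for large $m$. Moreover, $b(y)\le b_\infty(y):=\int_y^\infty\omega(t)\,dt/t$, and $\int_0^\infty b_\infty=\int_0^\infty\omega$ by Fubini's theorem. For fixed $y$, we have $b\to b_\infty$, while $a/\log m$ and $(a-b)/\log m$ both tend to $\sigma^2$. Dominated convergence gives
$$(\log m)^{3/2}\,\kappa\,(1-\mathcal R(\kappa))\to\Gamma .$$
In particular $\kappa=2\sqrt\pi\,m/\sigma+o(1)$, so $\log m\sim\log\kappa$. ∎

For the example of Section 6, $\omega(y)=\min_{k\ge1}(1-2y/k)^2$. Integrating piece by piece,
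$$\Gamma=\sum_{k\ge1}\frac k6\Big(\frac1{(2k-1)^3}+\frac1{(2k+1)^3}\Big)=\frac{\pi^2}{48}.$$
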